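# How Much of the Correlation Matrix Must a Sensor See? Exact Exponents for Age of Information Optimization with Local Preemption Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Poisson sensors that report on overlapping sets of processes through one bufferless exponential server with load $\rho\ge1$. Erbayat, Maatouk, Zou and Subramaniam minimized the sum Age of Information (AoI) of this system over per-sensor preemption probabilities, and observed that the diversity of a sensor's packets can matter more than the amount of information in them. We determine how far sensor-level information can replace their global optimization. The loss of a rule is its worst-case ratio to the best preemption vector, over any number of sensors and processes. Sensors may receive a common announcement, but no individual instructions. We first show that no rule based on a sensor's own rate and row of the correlation matrix improves on always preempting, whose loss is exactly $1+\rho$. We then allow $k$ rounds of messages between sensors and processes. For every fixed $k$, the least possible loss is $\Theta(\rho^{v_k})$, where
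$$v_0,v_1,v_2,v_3,v_4,\ldots=1,\ \tfrac23,\ \tfrac8{15},\ \tfrac{11}{25},\ \tfrac{66}{175},\ldots$$
solves an explicit recursion and $kv_k\to1/(1-\ln2)$. The lower bound allows randomization and messages of any length. The matching rule is deterministic and uses only an announced factor-two estimate of the optimal value.

## I. Introduction

A monitor that follows many physical processes needs recent information about each of them, and the Age of Information (AoI) is the standard measure of this [2]. When sensors share a slow channel, the AoI depends strongly on which packets may interrupt a transmission. Recent work has analyzed probabilistic [3], threshold-based [4] and elapsed-time-aware [5] preemption for a single source or for independent sources.

A second line of work concerns correlated systems, where one packet can refresh several processes [6]–[8]. Erbayat, Maatouk, Zou and Subramaniam [1] joined the two subjects. They gave each sensor its own preemption probability, derived the AoI in closed form, and treated its minimization as a global sum-of-ratios problem. Their two-sensor experiments also produced a simple observation: a sensor whose information is spread evenly over the processes can deserve priority over one that carries more information in total.

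This observation suggests a cheaper design. Each sensor could score its own row of the correlation matrix and preempt accordingly. A better score would account for how well other sensors cover the same processes, a still better one for the scores of those sensors, and so on. We ask how much each such refinement can gain.

Questions of this kind go back to Papadimitriou and Yannakakis [9]. The closest lower bounds are those of Kuhn, Moscibroda and Wattenhofer [10]. For vertex cover in graphs of maximum degree $D$, they show that $h$ hops of information force a ratio $\Omega(D^{1/(h+1)}/h)$ and permit a ratio $O(D^{c/h})$ for a constant $c$. For nonlinear fairness objectives, distributed algorithms with polylogarithmic convergence time are known [11], [12]. These results concern other problems and are expressed through the size or width of the instance. To our knowledge, no trade-off between locality and AoI was known for the model of [1].

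We borrow from [10] the method of joining clusters by biregular graphs and removing short cycles with a lift. Thresholding on the demand that remains uncovered is also a familiar device in covering algorithms. The new ingredients are the cluster structure, the system of thresholds, and the recursion that makes the two bounds meet. Our contributions are as follows.

- We show that the least worst-case loss of a rule that sees only a sensor's own rate and row is exactly $1+\rho$, and that always preempting attains it.
- We construct systems with equal rates and a $0/1$ correlation matrix on which every $k$-round rule loses a factor $\Omega(\rho^{v_k}/(k+1)^2)$. This covers $k$ steps of projected gradient descent from a constant vector.
- We give a $k$-round rule that, given a factor-two estimate of the optimal value, loses $O((k+1)^{16}\rho^{v_k})$ on every system. The exponent $v_k$ is therefore exact for every $k$, and a polylogarithmic loss takes $\Theta(\log\rho/\log\log\rho)$ rounds.

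## II. System Model

We use the model of [1]. There are $N$ sensors and $M$ processes. Sensor $i$ emits a Poisson stream of rate $\lambda_i>0$, and each of its packets carries the current state of process $j$ with probability $c_{ij}$. The server has exponential service times and no buffer. An arrival from sensor $i$ enters an idle server. If the server is busy, the arrival replaces the packet in service with probability $r_i$ and is otherwise dropped.

We choose the time unit so that the service rate is $1$, and assume
$$\rho=\sum_i\lambda_i\ge1,\qquad a_j=\sum_i\lambda_ic_{ij}>0\quad\text{for all }j.$$
Let $\Delta_j(\mathbf r)$ be the average AoI of process $j$, and set
$$\Delta_{\rm sum}=\sum_j\Delta_j,\qquad \Delta^*=\min_{\mathbf r\in[0,1]^N}\Delta_{\rm sum}(\mathbf r).$$

The *correlation graph* joins sensor $i$ to process $j$ whenever $c_{ij}>0$. This edge is marked with $c_{ij}$, and the sensor is marked with $\lambda_i$. Every node also draws an independent uniform label from $[0,1]$, which serves as its identifier and its source of randomness.

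**Definition 1.** A *$k$-round rule* has two parts.

1. A common *announcement* is made before the labels are drawn. It may be any function of the rates and the correlation matrix.
2. Each sensor $i$ computes $r_i$ as the same measurable function of the announcement and of the marked, labeled ball of radius $2k+1$ around $i$. The ball is given up to isomorphism, so matrix indices are not visible.

For $k=0$, a sensor sees its rate and the nonzero entries of its row. Each further round consists of messages from sensors to processes and back. The announcement may even contain the whole matrix. What the definition excludes is a central optimizer that instructs each sensor by name.

The vector $\mathbf r$ is chosen once and then kept. The least possible loss with $k$ rounds is
$$\Gamma_k(\rho)=\inf_{k\text{-round rules}}\ \ \sup_{\text{systems of load }\rho}\ \frac{\mathbb E[\Delta_{\rm sum}(\mathbf r)]}{\Delta^*},$$
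where the expectation is over the labels and $N,M$ are unrestricted.

## III. Age of Information Analysis

The only queueing result that we use is Theorem 1 of [1]. In our units, it states that
$$\Delta_j=\frac{(1+\rho)^2+\sum_i\lambda_i\left(\rho c_{ij}(1-r_i)+(1+\rho)^2r_i\right)}{(1+\rho)\sum_i\lambda_ic_{ij}(1+\rho r_i)}.\tag{1}$$
To simplify it, define
$$x_i=\lambda_i\frac{1+\rho r_i}{1+\rho},\qquad X=\sum_ix_i,\qquad y_j=\sum_ic_{ij}x_i,$$
$$R=\sum_i\lambda_ir_i,\qquad b_j=\sum_i\lambda_ir_ic_{ij}.$$
Here $R$ is the rate of preempting packets, and $b_j$ is the rate of those that inform process $j$.

**Lemma 1.** *For every $\mathbf r$ and $j$,*
$$\Delta_j=\frac{1+R}{y_j}+\frac{a_j-y_j}{(1+\rho)y_j},\tag{2}$$
$$\frac{1+\rho}{\rho}\cdot\frac{X}{y_j}=\frac{1+R}{y_j}\le\Delta_j\le\frac{2+R}{b_j}.\tag{3}$$

*Proof.* The denominator of (1) equals $(1+\rho)^2y_j$. Since $\rho\lambda_i(1-r_i)=(1+\rho)(\lambda_i-x_i)$, the numerator equals $(1+\rho)^2(1+R)+(1+\rho)(a_j-y_j)$. This gives (2). For (3), use $X=\rho(1+R)/(1+\rho)$ and $b_j\le y_j\le a_j\le\rho$. ∎

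This is enough to settle the case of scores computed from a single row.

**Theorem 1.** *For every $\rho\ge1$, we have $\Gamma_0(\rho)=1+\rho$, and always preempting attains this value.*

*Proof.* By Lemma 1, $\Delta_j(\mathbf 1)=(1+\rho)/a_j$, while $\Delta_j(\mathbf r)\ge1/a_j$ for every $\mathbf r$. Hence
$$\sum_j\frac1{a_j}\le\Delta^*\le\Delta_{\rm sum}(\mathbf 1)=(1+\rho)\sum_j\frac1{a_j},\tag{4}$$
which proves the upper bound.

For the lower bound, take $N\ge2$ sensors of rate $\rho/N$. Sensor 1 has row $(1,0)$ and all others have row $(0,1)$. Under a $0$-round rule, $x_1$ and $x_i$ are independent and identically distributed for each $i\ge2$. Thus $\mathbb E[x_i/x_1]=\mathbb E[x_1]\,\mathbb E[1/x_1]\ge1$. Since $y_1=x_1$, (3) gives $\mathbb E[\Delta_1]\ge(1+\rho)N/\rho$.

For $\mathbf r=(1,0,\ldots,0)$, (2) gives $\Delta_1=N/\rho+1$, and $\Delta_2$ stays bounded as $N\to\infty$. Letting $N\to\infty$ completes the proof. ∎

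The same calculation applies to the rows $(1,0,\ldots,0)$ and $(0,1,\ldots,1)$ of any fixed length, whenever $r_1\le r_i$ for all $i$. A policy that favors the fuller and more diverse rows therefore loses, as $N\to\infty$, at least the whole factor $1+\rho$.

## IV. Average Age Optimization in $k$ Rounds

Write $z^+=\max(z,0)$. Define $v_0,v_1,\ldots$ successively by
$$v_s+\sum_{t=0}^{s-1}(2v_s-v_t)^+=1.\tag{5}$$
The left side is continuous and strictly increasing in $v_s\ge0$ and vanishes at $0$, so there is a unique positive solution. Let $\kappa=1/(1-\ln2)\approx3.259$.

**Lemma 2.** *The sequence $(v_s)$ is strictly decreasing, and*
$$\frac1{s+1}\le v_s\le\frac{\kappa}{s+\kappa},\qquad\lim_{s\to\infty}sv_s=\kappa.$$

*Proof.* We compare the sum in (5) with an integral. The details are in Appendix A. ∎

**Theorem 2.** *For every $k\ge0$ and $\rho\ge1$, there is a system of load $\rho$, with equal arrival rates and all $c_{ij}\in\{0,1\}$, on which every $k$-round rule satisfies*
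$$\mathbb E[\Delta_{\rm sum}]\ge10^{-6}\,\frac{\rho^{v_k}}{(k+1)^2}\,\Delta^*.$$

*Proof.* The system has $k+1$ groups of useful sensors, each hidden behind a chain of decoys. One round exposes at most one further link of each chain, so the last useful group is still hidden after $k$ rounds. Appendix B gives the construction and its analysis. ∎

**Theorem 3.** *For every $k\ge0$ and $\rho\ge1$, there is a deterministic $k$-round rule whose only announcement is a number $W\in[\Delta^*,2\Delta^*]$ and which, on every system of load $\rho$, satisfies*
$$\Delta_{\rm sum}\le10^4\,(k+1)^{16}\rho^{v_k}\,\Delta^*.$$

*Proof.* In each round, sensors are scored against the processes that are still poorly covered. Several thresholds are applied at once, and the sensors that pass a threshold share part of a unit preemption budget. Appendix C gives the rule and its analysis. ∎

The number $W$ can be found by trial. By (4), one of the values $2^n\sum_j1/a_j$, with $0\le n\le\lceil\log_2(1+\rho)\rceil$, is valid. The rule can be run for all of them in parallel. The best outcome can then be selected from (2), at the cost of one more message to the processes and some global sums.

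**Corollary 1.**

1. *For every fixed $k$, $\Gamma_k(\rho)=\Theta(\rho^{v_k})$ as $\rho\to\infty$.*
2. *The least $k$ for which $\Gamma_k(\rho)=O(\rho^\eta)$ is $(\kappa+o(1))/\eta$ as $\eta\to0$.*
3. *A loss $O(\ln^{17}\rho)$ is attainable with $O(\ln\rho/\ln\ln\rho)$ rounds. For every fixed $c\ge0$, a loss $O(\ln^c\rho)$ requires $\Omega(\ln\rho/\ln\ln\rho)$ rounds.*

*Proof.* The first two statements follow from Theorems 2 and 3 and Lemma 2. For the third, $k=\lceil\kappa\ln\rho/\ln\ln\rho\rceil$ gives $\rho^{v_k}\le\ln\rho$. Conversely, suppose that $k\le\ln\rho$ and the loss is $O(\ln^c\rho)$. Theorem 2 and Lemma 2 give $\rho^{1/(k+1)}=O(\ln^{c+2}\rho)$, and taking logarithms gives the claim. ∎

Theorem 2 also limits centrally executed gradient methods. Differentiating (2) gives
$$\frac{\partial\Delta_{\rm sum}}{\partial r_i}=\lambda_i\left[\sum_j\frac1{y_j}-\frac{\rho}{1+\rho}\sum_jc_{ij}\frac{1+R+a_j/(1+\rho)}{y_j^2}\right].$$
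Apart from the common numbers $R$ and $\sum_j1/y_j$, this involves only nodes within distance two of sensor $i$. In a deterministic run, these common numbers and the step sizes are functions of the system, so they can all be announced in advance. Hence $k$ steps of projected gradient descent from a constant vector form a $k$-round rule, even with exact line search or momentum. The branch-and-bound method used in [1] is not of this type.

## V. Numerical Results

Table I lists the first solutions of (5). No simulation is involved.

**Table I.** The exponent of the least possible loss after $k$ rounds.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $v_k$ | $1$ | $2/3$ | $8/15$ | $11/25$ | $66/175$ | $176/525$ | $94/315$ | $188/693$ |
| decimal | 1 | 0.667 | 0.533 | 0.440 | 0.377 | 0.335 | 0.298 | 0.271 |

One round already permits the natural scores that discount each process by its total arrival rate, such as $\sum_jc_{ij}/a_j^2$. Every rule built on such a score loses $\Omega(\rho^{2/3})$ in the worst case. Three rounds are needed to get below $\rho^{1/2}$, and six to get below $\rho^{1/3}$.

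The hard system for $k=1$ shows where the exponent $2/3$ comes from. Up to constant factors, it has a large and a small group of processes, with sizes in the ratio $\rho:\rho^{2/3}$. The small group is best served by sensors of total rate $1$. Decoy sensors of total rate $\rho^{2/3}$ have the same row sums, but concentrate on the large group. The two groups have equal column sums, so one round cannot separate the useful sensors from the decoys. The useful sensors then receive only a fraction $\rho^{-2/3}$ of the preemption budget meant for them.

## VI. Conclusion

We measured how much of the correlation structure a sensor must see to choose its preemption probability in the model of [1]. Its own row gives no worst-case advantage over always preempting. With any fixed number $k$ of rounds, the least possible loss has order exactly $\rho^{v_k}$.

These are worst-case statements. The hard systems are large and the constants are not optimized, so the results are consistent with diversity being a useful guide in small systems. Our two bounds differ by a polynomial in $k$. In particular, we have not determined whether $O(\log\rho/\log\log\rho)$ rounds suffice for a constant loss.

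## Appendix A: The Exponents

**Proof of Lemma 2.** Let $F_s(z)=z+\sum_{t<s}(2z-v_t)^+$, so that $F_s(v_s)=1$. Since $F_{s+1}(v_s)=1+v_s>1$, we have $v_{s+1}<v_s$.

Put $T_s=\{t:0\le t<s,\ v_t<2v_s\}$. Every term on the left of (5) is at most $v_s$, so
$$(|T_s|+1)v_s\ge1.\tag{6}$$
In particular, $v_s\ge1/(s+1)$.

Let $\psi(z)=\alpha/(z+\beta)$ with $\alpha>0$ and $\beta>1$. For fixed $s$, put $\phi(z)=(2\psi(s)-\psi(z))^+$ for $z>-\beta$. This function is nondecreasing and vanishes for $z\le(s-\beta)/2$. Its integral from $(s-\beta)/2$ to $s$ is $\alpha(1-\ln2)=\alpha/\kappa$. Comparing sums with integrals, and using $\phi(s)=\psi(s)\le\alpha/\beta$, gives
$$\sum_{t=0}^s\phi(t)\le\frac\alpha\beta+\frac\alpha\kappa\quad\text{for all }s,\qquad\sum_{t=0}^s\phi(t)\ge\frac\alpha\kappa\quad\text{for }s\ge\beta-2.\tag{7}$$

First take $\alpha=\beta=\kappa$. The bound $v_s\le\psi(s)$ holds for $v_0=1$ and $v_1=2/3$. If $s\ge2$ and it holds at all smaller indices, then $F_s(\psi(s))\ge\sum_{t=0}^s\phi(t)\ge1$ by (7). Hence it holds at $s$.

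Next take any $\beta>1$ and $\alpha=\kappa\beta/(\kappa+\beta)$. If $v_t\ge\psi(t)$ for all $t<s$, then $F_s(\psi(s))\le\sum_{t=0}^s\phi(t)\le1$ by (7), so $v_s\ge\psi(s)$. By induction, $\liminf sv_s\ge\alpha$. Letting $\beta\to\infty$ gives $sv_s\to\kappa$. ∎

Appendix C needs one more fact. For $s\ge1$ we have $v_s<1$, so $T_s$ is nonempty by (6). By monotonicity, it has the form $\{t_s,\ldots,s-1\}$.

**Lemma 3.** *Let $\delta_t=\frac14(t+1)^{-7}$. For every $s\ge1$,*
$$(2|T_s|+1)\,\delta_s\le\sum_{t\in T_s}\delta_t\le v_s.$$

*Proof.* By (6) and Lemma 2, $|T_s|+1\ge(s+1)/\kappa\ge0.3(s+1)$. The mean of $t+1$ over $T_s$ is therefore
$$s+1-\frac{|T_s|+1}2\le0.85(s+1).$$
By convexity, the sum is at least $|T_s|\,0.85^{-7}\delta_s\ge3|T_s|\delta_s$, which gives the first inequality. For the second,
$$\sum_{t\in T_s}\delta_t\le\frac14\sum_{n\ge t_s+1}\frac1{n^2}\le\frac1{2(t_s+1)}\le\frac{v_{t_s}}2<v_s.\qquad∎$$

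## Appendix B: Proof of Theorem 2

Put $q=\rho/10^{k+1}$. Lemma 2 gives $(k+1)v_k\le\kappa<4$, so
$$q^{v_k}\ge10^{-4}\rho^{v_k}.\tag{8}$$
If $q<1$, the claimed factor is below $1$ and there is nothing to prove. Assume $q\ge1$.

### 1. Parameters

Let $n_{-1}=1$ and $n_t=\lceil q^{v_t}\rceil$ for $0\le t\le k$. For each $s\in\{0,\ldots,k\}$, set $A_{s,s}=n_s$ and $B_{s,s}=0$. For $t=s-1,\ldots,-1$, in that order, set
$$B_{s,t}=\min(1,A_{s,t+1}),\qquad A_{s,t}=\frac{n_s^2+n_{t+1}B_{s,t}}{n_t}.$$
Next set $m_{s,-1}=1$ and $m_{s,t}=m_{s,t-1}/\max(1,A_{s,t})$ for $0\le t\le s$. Then
$$m_{s,t}A_{s,t}=m_{s,t-1}B_{s,t-1}\qquad(0\le t\le s).\tag{9}$$
Finally, for $-1\le t\le s$ and $-1\le t'\le k$, define
$$\gamma_s(t,t')=\begin{cases}1+A_{s,t},&t'=t,\\1-B_{s,t},&t'=t+1,\\1,&\text{otherwise.}\end{cases}$$

All these numbers are rational and nonnegative. The definition of $A_{s,t}$ and (9) give the two balance identities
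$$\sum_{t'=-1}^kn_{t'}\gamma_s(t,t')=n_s^2+\sum_{t'=-1}^kn_{t'}\qquad(-1\le t\le s),\tag{10}$$
$$\sum_{t=-1}^sm_{s,t}\gamma_s(t,t')=\sum_{t=-1}^sm_{s,t}\qquad(0\le t'\le k).\tag{11}$$

We have $n_0\ge\cdots\ge n_k$ and $q^{v_t}\le n_t\le2q^{v_t}$. For $0\le t\le s$, it follows that
$$\max(1,A_{s,t})\le\frac{n_s^2}{n_t}+1\le5q^{(2v_s-v_t)^+}.$$
Multiplying over $t$ and using (5) gives
$$m_{s,s}\ge\frac1{5^{k+1}q}.\tag{12}$$

### 2. The graph

The processes form clusters $P_t$ of size $Zn_t$, for $-1\le t\le k$. The sensors form clusters $D_{s,t}$ of size $Zm_{s,t}$, and we call $\bigcup_tD_{s,t}$ *chain $s$*. We require the following property for some $Z,\varepsilon>0$.

> (∗) Each sensor in $D_{s,t}$ is adjacent to a fraction $\varepsilon\gamma_s(t,t')$ of $P_{t'}$, and each process in $P_{t'}$ is adjacent to the same fraction of $D_{s,t}$.

To obtain it, take a rational $\varepsilon$ with all $\varepsilon\gamma_s(t,t')\le1$, and let $Q$ be a common denominator of these fractions. Choose $Z$ so that every cluster size is a multiple of $Q$. In each cluster, assign every residue modulo $Q$ to equally many nodes. Join a sensor in $D_{s,t}$ to a process in $P_{t'}$ when the difference of their residues is one of the first $Q\varepsilon\gamma_s(t,t')$ residues.

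We now remove short cycles by a standard lift. Replace the graph $(V,E)$ by the graph on $V\times\mathbb Z_2^E$ in which each edge $e=\{w,w'\}$ joins $(w,\sigma)$ to $(w',\sigma+\mathbf 1_e)$ for every $\sigma$. A cycle in the new graph projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles.

Repeat until the girth exceeds $4k+3$, and then take $K=\lceil32\rho\rceil$ disjoint copies. Each operation preserves (∗), after multiplying $Z$ and dividing $\varepsilon$ by the same factor. From now on, $Z$ and $\varepsilon$ denote their final values.

Set $c_{ij}=1$ on the edges and $c_{ij}=0$ elsewhere, and give every sensor the rate $\rho/N$. By (11) and $\gamma_s(t,-1)\ge1$, every $a_j$ is positive.

### 3. A good preemption vector

There are at most $(k+1)(k+2)$ sensor clusters, and every $m_{s,t}\le1$. By (12), the total rate of $D_{s,s}$ is at least
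$$\frac{\rho}{5^{k+1}q\,(k+1)(k+2)}=\frac{2^{k+1}}{(k+1)(k+2)}\ge\frac1{k+1}.$$
We can therefore choose $r_i$ constant on each $D_{s,s}$ so that this cluster has preempting rate $1/(k+1)$. Set $r_i=0$ elsewhere, so that $R=1$.

By (∗), $b_j\ge\varepsilon n_s/(k+1)$ for $j\in P_s$ with $s\ge0$, and $b_j=\varepsilon$ for $j\in P_{-1}$. Now (3) gives
$$\Delta^*\le\frac{3Z}{\varepsilon}\left((k+1)^2+1\right)\le\frac{6Z(k+1)^2}{\varepsilon}.\tag{13}$$

### 4. Indistinguishability

**Lemma 4.** *The balls of radius $2k+1$ around the sensors of $D_{k,k-1}\cup D_{k,k}$ are isomorphic rooted trees.*

*Proof.* They are trees because of the girth. For $-1\le t\le k-1$, define two equivalence relations.

- Two processes are related by $\approx_{2t+2}$ if they lie in the same cluster, or both lie in $\bigcup_{t'\ge t}P_{t'}$.
- Two sensors are related by $\approx_{2t+3}$ if they lie in the same cluster, or both lie in $\bigcup_{t'\ge t}D_{s,t'}$ for the same $s$.

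Note that $\approx_d$ refines $\approx_{d-2}$. We claim that, for $d\ge1$, nodes related by $\approx_d$ have equally many neighbors in each class of $\approx_{d-1}$. For nodes in the same cluster this follows from (∗). Two cases remain.

First consider two sensors in $\bigcup_{t'\ge t}D_{s,t'}$. Each is adjacent to a fraction $\varepsilon$ of every $P_{t''}$ with $t''<t$. Their total degrees agree by (10). Hence their degrees into the remaining class $\bigcup_{t'\ge t}P_{t'}$ also agree.

Next consider two processes in $\bigcup_{t'\ge t}P_{t'}$, where $t\ge0$. Each is adjacent to a fraction $\varepsilon$ of every $D_{s,t''}$ with $t''<t-1$. Their degrees into chain $s$ agree by (11). Hence their degrees into $\bigcup_{t'\ge t-1}D_{s,t'}$ also agree, for every $s$. This proves the claim.

We now prove the following by induction on $d\ge1$. Let $w\approx_dw'$, and either designate no parents or designate respective neighbors $\pi\approx_{d-1}\pi'$ as parents. Then the depth-$d$ trees that grow from $w$ and $w'$ away from their parents are isomorphic.

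By the claim, the children of $w$ and $w'$ can be matched within the classes of $\approx_{d-1}$. This settles $d=1$. For $d\ge2$, the matched children have parents $w\approx_{d-2}w'$, so the induction hypothesis applies to them.

Taking $d=2k+1$ with no parents proves the lemma. ∎

### 5. The cost of any rule

Fix a $k$-round rule and put $Y=\sum_{j\in P_k}y_j$. The announcement is common and the labels are independent and identically distributed. By Lemma 4, $\mathbb E[x_i]$ is therefore constant on $D_{k,k-1}\cup D_{k,k}$.

We have $\gamma_s(t,k)=1$ for every sensor cluster other than these two. By (9), the average of $\gamma_k(t,k)$ over these two clusters, weighted by size, is also $1$. Hence
$$\mathbb E[Y]=\varepsilon|P_k|\,\mathbb E[X].\tag{14}$$

The variable $X$ is a sum of $K$ independent terms in $[0,\rho/K]$, one for each copy of the graph. Thus $\operatorname{Var}X\le(\rho/K)\,\mathbb E[X]$. Also $\mathbb E[X]\ge\rho/(1+\rho)\ge1/2$. The inequalities of Chebyshev and Markov give
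$$\Pr\left(X<\tfrac12\mathbb E[X]\right)\le\frac{8\rho}K\le\frac14,\qquad\Pr\left(Y>4\mathbb E[Y]\right)\le\frac14.$$
By (14), with probability at least $1/2$ we have $X/Y\ge1/(8\varepsilon|P_k|)$.

By (3) and the Cauchy–Schwarz inequality, $\Delta_{\rm sum}\ge\sum_{j\in P_k}X/y_j\ge|P_k|^2X/Y$. Consequently,
$$\mathbb E[\Delta_{\rm sum}]\ge\frac{|P_k|}{16\varepsilon}=\frac{Zn_k}{16\varepsilon}.$$
Dividing by (13) and using (8) yields
$$\frac{\mathbb E[\Delta_{\rm sum}]}{\Delta^*}\ge\frac{n_k}{96(k+1)^2}\ge10^{-6}\frac{\rho^{v_k}}{(k+1)^2}.\qquad∎$$

## Appendix C: Proof of Theorem 3

### 1. Scores

Give process $j$ the weight $p_j=1/(Wa_j)$. For a set $U$ of processes and a set $H$ of sensors, write $p(U)=\sum_{j\in U}p_j$ and $\lambda(H)=\sum_{i\in H}\lambda_i$, and define
$$g_i(U)=\sum_{j\in U}\frac{p_jc_{ij}}{a_j},\qquad f_j(H)=\sum_{i\in H}\frac{\lambda_ic_{ij}}{a_j}.$$
Thus $g_i(U)$ is the score of sensor $i$ against $U$, and $f_j(H)$ is the share of the updates of process $j$ that come from $H$. Exchanging sums gives
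$$\sum_{i\in H}\lambda_ig_i(U)=\sum_{j\in U}p_jf_j(H).\tag{15}$$

For the analysis only, evaluate $\theta_i=x_i/(1+R)$ at an optimal preemption vector. Then $\theta_i\le\lambda_i$ and $\sum_i\theta_i\le1$. Put $z_j=\sum_i\theta_ic_{ij}/a_j\in(0,1]$. By (3),
$$\sum_j\frac{p_j}{z_j}\le\frac{\Delta^*}W\le1.$$
In particular, $\sum_jp_j\le1$. The Cauchy–Schwarz inequality also gives, for every $U$,
$$p(U)^2\le\sum_{j\in U}p_jz_j=\sum_i\theta_ig_i(U).\tag{16}$$

### 2. One level

Let $L=\lfloor\log_2\rho\rfloor$. The rule runs the levels $\ell=0,\ldots,L$ in parallel. Fix a level. With $T_s=\{t_s,\ldots,s-1\}$ and $\delta_t$ as in Appendix A, set
$$\zeta=\frac{2^\ell}\rho,\qquad u_t=2\rho^{v_t}2^{-\ell\delta_t}\quad(0\le t\le k).\tag{17}$$
Call $(s,t)$ a *pair* if $1\le s\le k$ and $t\in T_s$. For every pair, define
$$h_{s,t}=\rho\prod_{t'=t_s}^t\frac{2u_{t'}}{u_s^2}=\rho\prod_{t'=t_s}^t\rho^{-(2v_s-v_{t'})}\,2^{\ell(2\delta_s-\delta_{t'})}.$$
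By (5), the positive numbers $2v_s-v_{t'}$, for $t'\in T_s$, sum to $1-v_s$. Together with Lemma 3 and $2^\ell\le\rho$, this gives
$$h_{s,t}\ge\rho^{v_s}2^{-\ell v_s}\ge1,\qquad h_{s,s-1}\le\rho^{v_s}2^{-\ell\delta_s}=\frac{u_s}2.\tag{18}$$

Let $U_0$ be the set of all processes. For $t=0,\ldots,k-1$, define
$$H_{s,t}=\left\{i:g_i(U_t)\ge\tfrac12(\zeta u_s)^2\right\}\quad\text{for every pair }(s,t),$$
$$U_{t+1}=\left\{j\in U_t:f_j(H_{s,t})\le\zeta h_{s,t}\text{ for every pair }(s,t)\right\}.$$
By induction, membership of a sensor in $H_{s,t}$ is determined by $W$ and its ball of radius $2t+2\le2k$.

**Lemma 5.** *We have $p(U_s)\le\zeta u_s$ for $0\le s\le k$, and $\lambda(H_{s,t})\le h_{s,t}$ for every pair.*

*Proof.* By convention, let $H_{s,t_s-1}$ be the set of all sensors and let $h_{s,t_s-1}=\rho$. For $1\le s\le k$, $t_s\le t\le s$ and $j\in U_t$, we then have $f_j(H_{s,t-1})\le\zeta h_{s,t-1}$. For $t=t_s$ this reads $1\le2^\ell$, and otherwise it is part of the definition of $U_t$. By (15),
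$$\sum_{i\in H_{s,t-1}}\lambda_ig_i(U_t)\le\zeta h_{s,t-1}\,p(U_t).\tag{19}$$

The first assertion holds for $s=0$ because $p(U_0)\le1\le\zeta u_0$. Let $s\ge1$. Every sensor outside $H_{s,s-1}$ has $g_i(U_s)\le g_i(U_{s-1})<(\zeta u_s)^2/2$. In (16), use $\sum_i\theta_i\le1$ for these sensors and $\theta_i\le\lambda_i$ for the others. With (19) and (18), this gives
$$p(U_s)^2\le\tfrac12(\zeta u_s)^2+\tfrac12\zeta u_s\,p(U_s).$$
Hence $p(U_s)\le\zeta u_s$.

For the second assertion, note that $H_{s,t}\subseteq H_{s,t-1}$, because the sets $U_t$ decrease. By (19) and the first assertion,
$$\tfrac12(\zeta u_s)^2\,\lambda(H_{s,t})\le\zeta h_{s,t-1}\cdot\zeta u_t.$$
This is $\lambda(H_{s,t})\le h_{s,t}$. ∎

### 3. Combining the levels

We now mark the level by a superscript, and use (17) for $\ell=L+1$ as well. Put
$$J=(k+1)^2,\qquad\delta=\delta_k,\qquad\omega_\ell=\left(1-2^{-\delta/2}\right)2^{-\ell\delta/2}.$$
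The rule outputs
$$r_i=\frac1J\left(\frac1\rho+\sum_{\ell=0}^L\omega_\ell\sum_{\text{pairs }(s,t)}\frac{\mathbf 1\{i\in H^{(\ell)}_{s,t}\}}{h^{(\ell)}_{s,t}}\right).$$
There are at most $J-1$ pairs, and $\sum_\ell\omega_\ell\le1$. Hence $r_i\le1$ by (18), and $R\le1$ by Lemma 5.

For each process $j$, let $\ell(j)$ be the least level $\ell\le L$ with $j\in U_k^{(\ell)}$. If there is none, set $\ell(j)=L+1$. We claim that
$$\frac{b_j}{a_j}\ge\frac{\omega_\ell\,\zeta^{(\ell)}}{2J}\qquad\text{for }\ell=\ell(j).\tag{20}$$
For $\ell=0$, this follows from $r_i\ge1/(J\rho)$. For $\ell\ge1$, process $j$ was removed at level $\ell-1$. Some pair therefore satisfies
$$f_j\left(H_{s,t}^{(\ell-1)}\right)>\zeta^{(\ell-1)}h_{s,t}^{(\ell-1)}.$$
That pair alone contributes at least $\omega_{\ell-1}\zeta^{(\ell-1)}/J$ to $b_j/a_j$, which proves (20).

The processes with $\ell(j)=\ell$ have total weight at most $\zeta^{(\ell)}u_k^{(\ell)}$. For $\ell\le L$, this follows from Lemma 5. For $\ell=L+1$, the weight is at most $1$, while $\zeta^{(L+1)}>1$ and $u_k^{(L+1)}\ge2\rho^{v_k}(2\rho)^{-\delta}\ge1$, since $\delta\le v_k\le1$.

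Combining this with (20), and using $1-2^{-\delta/2}\ge\delta/4$, we obtain
$$\sum_j\frac{p_ja_j}{b_j}\le2J\sum_{\ell=0}^{L+1}\frac{u_k^{(\ell)}}{\omega_\ell}\le\frac{4J\rho^{v_k}}{(1-2^{-\delta/2})^2}\le1024\,(k+1)^{16}\rho^{v_k}.$$
Finally, $p_ja_j=1/W$, $R\le1$ and $W\le2\Delta^*$. By (3),
$$\Delta_{\rm sum}\le\sum_j\frac3{b_j}=3W\sum_j\frac{p_ja_j}{b_j}\le6144\,(k+1)^{16}\rho^{v_k}\,\Delta^*.\qquad∎$$
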